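# The Smallest Core with an Edgeless Periphery in Sparse Core-Periphery Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naik, Caron and Rousseau constructed sparse exchangeable graphs that have, at size $\alpha$, a dense core of order $\alpha$ nodes. We ask how large a core must be if, as in the classical ideal, the periphery is to span no edges. For every Lévy measure in their framework we prove a non-asymptotic lower bound on the expected size of the smallest such core. For their generalized gamma model, with sparsity parameter $\sigma\in(0,1)$ and positive tilting, the bound is asymptotically exact and equals an explicit multiple of $\alpha^{2/(2-\sigma)}$ to first order. Leaf removal attains it. In the same model, leaf removal has a phase transition in $s$, the sum of $\sigma$ and the shape parameters of the scores. With high probability it leaves $O(\log\alpha)$ nodes if $s>1$. If $s<1$ it stops at a dense subgraph of order $\alpha^{(2-s)/(2-\sigma)}$ nodes, almost all of which belong to the planted core.

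## 1. Introduction

The ideal core-periphery network of Borgatti and Everett [6] has two features: the core is fully connected, and no edge joins two periphery nodes. The second feature says that the core is a vertex cover. It holds exactly when data are collected by recording all the contacts of a set of monitored nodes [4].

Naik, Caron and Rousseau [16] adapted the first feature to sparse graphs. Working with exchangeable random measures [7, 19], they defined core-periphery structure as the presence of a dense subgraph in a sparse graph. At size $\alpha$, their main model has $\Theta(\alpha^2)$ edges, $\Omega(\alpha^{1+\sigma})$ nodes and a dense core of $\Theta(\alpha)$ nodes. Its periphery, however, still spans $\Theta(\alpha^2)$ edges. One could hope to recover the second feature by changing the Lévy measure, or by choosing a better core after seeing the graph. We determine how far either step can go.

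Our first contribution is a lower bound on the expected size of a minimum vertex cover. It holds for every Lévy measure, every number of communities and every $\alpha$, and it is tight up to a factor of two and an additive constant. It implies that a Lévy measure with finite mean which produces $\Omega(\alpha^{1+\sigma})$ nodes on average needs covers of average size $\Omega(\alpha^{2/(2-\sigma)})$.

The second contribution is that, in the main model of [16], the bound is attained with the right constant. A core $S$ with an edgeless periphery can therefore span order $|S|^{2-\sigma}$ edges and no more.

The third is a phase transition in that model. The shape parameters $a_k$ of the scores appear in none of the exponents of [16]. Yet $\sigma+\sum_k a_k$ decides whether leaf removal consumes essentially the whole graph or is blocked by a dense part of the planted core.

Section 2 gives the definitions and Section 3 the results. Section 4 discusses earlier work. Section 5 describes the exploration process behind the sharp results. Proofs are in Appendix A.

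**Notations.** Limits are as $\alpha\to\infty$ with all other parameters fixed, and "whp" means with probability tending to one. In a whp statement, $o(\cdot)$ and $O(\cdot)$ stand for deterministic bounds. Constants $c,C>0$ depend only on the parameters and may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and the size of a set. Inequalities between vectors are coordinatewise, and $z'=(z_2,\dots,z_K)$ for $z\in\mathbb R^K$.

## 2. Covering Cores and Network Models

### 2.1. Definitions

As in [16], graphs may have loops, and a loop counts as an edge.

**Definition 2.1** (Cover). A set of nodes is a *cover* if its complement spans no edge. We write $\mathrm{vc}(G)$ for the smallest size of a cover of $G$.

**Definition 2.2** (Kernel). A *leaf* is a node with no loop and exactly one neighbour. *Leaf removal* [12] repeatedly deletes the neighbour of a leaf, until no leaf remains. The remaining non-isolated nodes induce the *kernel*.

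The kernel is usually called the Karp–Sipser core. It does not depend on the order of deletions [2]. Indeed, two distinct available deletions either commute or are the two ways of destroying an isolated edge.

The neighbour of a leaf lies in some minimum cover, so each deletion lowers $\mathrm{vc}$ by one. If $\nu$ deletions leave a set $\mathcal U$ of non-isolated nodes, then
$$\nu\le \mathrm{vc}(G)\le \nu+|\mathcal U|. \tag{2.1}$$

### 2.2. The models

Let $\rho$ be a measure on $\mathbb R_+^K\setminus\{0\}$ with $\int\min(1,|w|)\rho(dw)<\infty$. Its Laplace exponent is
$$\psi(z)=\int(1-e^{-\langle w,z\rangle})\rho(dw).$$
Let $(w_i)$ be a Poisson process with mean measure $\alpha\rho$. Given the weights, and independently, join $i\ne j$ with probability $1-e^{-2\langle w_i,w_j\rangle}$ and put a loop at $i$ with probability $1-e^{-|w_i|^2}$. The graph $G_\alpha$ consists of the $N_\alpha$ non-isolated nodes. We call this the *general model*. Write $N_{\alpha,\mathrm{vc}}=\mathrm{vc}(G_\alpha)$, and let $N_{\alpha,\ker}$ be the number of nodes in the kernel.

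The *gamma model* is the special case studied in [16, Theorems 3.2 and 3.3]. Let $K\ge2$, $\sigma\in(0,1)$ and $\tau>0$. Base weights $w_{i0}$ have mean measure $\alpha\rho_0$, where
$$\rho_0(dw)=\frac{w^{-1-\sigma}e^{-\tau w}}{\Gamma(1-\sigma)}\,dw .$$
With probability $1-e^{-w_{i0}}$, node $i$ belongs to the *planted core* and $w_{i1}=w_{i0}$. Otherwise $w_{i1}=0$. For $k\geq 2$ we set $w_{ik}=\beta_{ik}w_{i0}$, with independent gamma scores $\beta_{ik}$ of shape $a_k>0$ and rate $b_k>0$. We write $\beta=(\beta_2,\dots,\beta_K)$ for a generic score vector and put
$$A=\sum_{k=2}^Ka_k,\qquad s=\sigma+A .$$

## 3. Size and Structure of the Smallest Cover

We begin with the general model. Define
$$\Phi_\alpha=\max_{z\in\mathbb R_+^K}\big\{\alpha\psi(2z)-|z|^2\big\}.$$

**Theorem 3.1.** *In the general model, for every $\alpha>0$,*
$$\Phi_\alpha\le \mathbb E N_{\alpha,\mathrm{vc}}\le 2\Phi_\alpha+K .$$

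**Corollary 3.1.1.** *Suppose that $\int|w|\rho(dw)<\infty$ and that $\mathbb EN_\alpha=\Omega(\alpha^{1+\sigma})$ for some $\sigma\in(0,1)$. Then $\mathbb EN_{\alpha,\mathrm{vc}}=\Omega(\alpha^{2/(2-\sigma)})$.*

These graphs have $O(\alpha^2)$ edges, so a dense core has $O(\alpha)$ nodes. No Lévy measure satisfying the hypotheses closes this polynomial gap.

We now turn to the gamma model. Let $v=(v_2,\dots,v_K)$ be the maximiser over $\mathbb R_+^{K-1}$ of the strictly concave function
$$v\mapsto \sigma^{-1}\,\mathbb E\big[(2\langle\beta,v\rangle)^\sigma\big]-|v|^2 , \tag{3.1}$$
and let $c_{\mathrm{vc}}$ be the maximum. Optimising first over $|v|$ gives
$$c_{\mathrm{vc}}=\frac{2-\sigma}{\sigma}\big(2^{\sigma-1}\gamma\big)^{2/(2-\sigma)},\qquad \gamma=\max_{e\ge0,\ |e|=1}\mathbb E\big[\langle\beta,e\rangle^\sigma\big] .$$
For $K=2$ we have $\gamma=\Gamma(a_2+\sigma)/(\Gamma(a_2)b_2^\sigma)$.

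**Theorem 3.2.** *In the gamma model,*
$$\mathbb EN_{\alpha,\mathrm{vc}}\sim\Phi_\alpha\sim c_{\mathrm{vc}}\,\alpha^{2/(2-\sigma)},$$
*and $N_{\alpha,\mathrm{vc}}/\Phi_\alpha\to1$ in probability. The nodes deleted by leaf removal, together with the kernel, form a cover of size $(1+o(1))N_{\alpha,\mathrm{vc}}$ whp.*

Since $1<2/(2-\sigma)<1+\sigma$, the smallest cover is much larger than the planted core and much smaller than the graph.

**Corollary 3.2.1.** *In the gamma model, whp every cover $S$ spans at most $C|S|^{2-\sigma}$ edges, and some cover $S$ containing the planted core nodes of $G_\alpha$ spans at least $c|S|^{2-\sigma}$ edges.*

The planted core does not contribute to $c_{\mathrm{vc}}$. The next theorem shows that it governs what leaf removal leaves behind.

**Theorem 3.3.** *Consider the gamma model.*

*(i) If $s>1$, then $N_{\alpha,\ker}\le C\log\alpha$ whp. Hence leaf removal, followed by exhaustive search in the kernel, finds a minimum cover in polynomial time whp.*

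*(ii) If $s<1$, then, in probability,*
$$\frac{N_{\alpha,\ker}}{\alpha^{(2-s)/(2-\sigma)}}\longrightarrow\frac{\Gamma(1-s)\big((\tau+1)^s-\tau^s\big)}{s\,\Gamma(1-\sigma)}\prod_{k=2}^K\Big(\frac{b_k}{2v_k}\Big)^{a_k}.$$
*Moreover, whp a fraction $1-o(1)$ of the kernel lies in the planted core, and the kernel has at least $cN_{\alpha,\ker}^2$ edges.*

The exponent of the kernel size thus jumps from $1/(2-\sigma)$ to $0$ at $s=1$. The two simulated networks of [16, Section 6.1] have $s=0.4$ and $s=0.8$, so both parameter settings fall under (ii).

The threshold has a simple informal explanation. A planted core node escapes leaf removal only if all its scores are tiny. At base weight $w$ this has probability proportional to $w^{-A}$. The escaping nodes therefore have the weight intensity of a planted core with $\sigma$ replaced by $s$. That intensity is finite, which is the density condition of [16], exactly when $s<1$.

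## 4. Discussion

The asymptotic theory in [7, 8, 16, 19] concerns quantities such as the numbers of nodes and edges, degree counts and clustering coefficients. We know of no earlier result on minimum covers or leaf removal in these models. Covers were used as cores by Benson and Kleinberg [4], who study the recovery of a planted cover. Papachristou [17] gives a different model, whose core is a sublinear dominating set.

Leaf removal on Erdős–Rényi graphs has a threshold at mean degree $e$ [1, 2, 12]. Matchings and kernels for other degree distributions are studied in [5, 9] through local limits, with errors of order $o(N)$ on $N$ nodes. In the gamma model the mean degree diverges polynomially, and both the cover and the kernel are themselves $o(N_\alpha)$. In the physics literature, Liu et al. [15] find no macroscopic kernel in uncorrelated pure power-law networks, and Vázquez and Weigt [20] find that degree correlations can defeat leaf removal. Theorem 3.3 exhibits an obstruction of sublinear size and locates it.

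Theorem 3.1 is a bound of replica-symmetric type. Its proof is the interpolation method of Franz and Leone [10], in the combinatorial form of Bayati, Gamarnik and Tetali [3]; see also [14, 18]. What we add is that the inner-product link function lets the method run with no error term and no moment assumption.

The process in Section 5 builds on Kim's cut-off line [13] and on the related argument of Janson and Luczak [11]. We use two cut-off lines for each coordinate, moving towards each other. The relations (5.1) that result are a multitype form of the fixed point equations of Karp and Sipser. They hold simultaneously on all the scales that occur here.

## 5. An Exploration Process for Leaf Removal

This section concerns the gamma model.

### 5.1. Labelled half-edges

We use the latent multigraph of [7, 19]. Put $W_k=\sum_iw_{ik}$. Given the weights, draw independent $m_k\sim\mathrm{Poisson}(W_k^2)$. Create $2m_k$ half-edges of *colour* $k$, give each to node $i$ with probability $w_{ik}/W_k$ independently, and pair them uniformly. The numbers of colour-$k$ edges are then independent Poisson variables, with mean $2w_{ik}w_{jk}$ between $i\ne j$ and $w_{ik}^2$ at a loop. Merging parallel edges gives $G_\alpha$.

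We realise the half-edges as follows. For each $k$, give node $i$ an independent Poisson process of *labels* on $(0,\infty)$ with rate $2w_{ik}$. The $2m_k$ smallest labels of colour $k$, listed in random order, are the half-edges. Let $T_k$ be the next label. Given the weights, $m_k$, $T_k$ and the owners of the half-edges, their labels are independent and uniform on $(0,T_k)$.

### 5.2. The process

A half-edge is *free* until it is paired. Every node starts *undecided* and may be declared, permanently, *inside* or *outside* the cover.

> **Algorithm 1.** Start with the window $(x_k,y_k)=(0,T_k)$ for each colour, and repeat:
>
> 1. Declare outside every undecided node with at most one free half-edge.
> 2. If no decided node has a free half-edge, stop. Otherwise choose one such half-edge, the *source*, without looking at labels. Let $k$ be its colour.
> 3. If its owner is outside, make a *low step*. Pair the source with the other free half-edge of colour $k$ that has the smallest label, the *target*, and raise $x_k$ to that label. If the owner of the target is undecided, declare it inside.
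> 4. If instead its owner is inside, make a *high step*. Take as target the other free half-edge of colour $k$ with the largest label, pair the two, and lower $y_k$ to that label.

After the process stops, pair the remaining half-edges uniformly within each colour. We always observe the process just after line 1.

Let the *history* consist of the weights, $m$, $T$, the owners, the pairs formed and the labels of targets. By induction, given the history, the labels of free half-edges and of past sources are independent. A free label is uniform on the current window of its colour. The label of a source is uniform on the window that was current when it was chosen. In particular each target is uniform among the candidates, so the multigraph has the correct law.

The process is a valid partial run of leaf removal on $G_\alpha$. At each low step, delete the owner of the target unless it was already inside. The owner of the source is then a leaf, because its other edges lead to nodes declared inside earlier.

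Let $\nu$ be the number of these deletions and $\mathcal U$ the final set of undecided nodes. At the end each outside node is deleted or isolated, so $\mathcal U$ is the set of remaining non-isolated nodes. It contains the kernel, and may be larger because of parallel edges.

Write $\ell=y-x$, $L=(\log\alpha)^6$ and
$$g_k(z)=\alpha\int w_ke^{-2\langle w,z\rangle}\rho(dw).$$
Each $g_k$ is non-increasing in every coordinate. Let $R_k$ be the number of free half-edges of colour $k$.

**Proposition 5.1.** *Whp, when Algorithm 1 stops, for every $k$,*
$$x_k=(1+o(1))g_k(y)+O(L),\qquad y_k=(1+o(1))g_k(x)+O(L), \tag{5.1}$$
$$R_k=(2+o(1))\ell_k^2+O\big(\ell_k\sqrt{\log\alpha}+\log\alpha\big). \tag{5.2}$$
*If $\ell_k\ge L$, the first error term in (5.1) is $O(L/\ell_k)$. Furthermore,*
$$\nu=(1+o(1))\,\alpha\psi(2x)-(1+o(1))|x|^2+O(L|x|+L^2). \tag{5.3}$$

## 6. Conclusions

In the gamma model, the exponent $2$ in the definition of a dense core drops to exactly $2-\sigma$ once the periphery must be edgeless. Corollary 3.1.1 shows that no Lévy measure with finite mean and at least as many nodes has covers of smaller expected order. The cause is the inner-product link function. Erasing the edges within the periphery preserves exchangeability and makes the planted core a cover.

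We have not determined the size of the kernel at $s=1$, although Theorem 3.2 holds there. Our limits are in probability, and we do not claim almost sure versions.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1 and Corollary 3.1.1

**Lower bound.** Condition on the weights, whose sum is almost surely finite, and fix $z\ge0$. For $t\in[0,1]$ define a multigraph $H_t$. It has $\mathrm{Poisson}(t\langle w_i,w_j\rangle)$ edges for each ordered pair $(i,j)$, including $i=j$, and $\mathrm{Poisson}(2(1-t)\langle w_i,z\rangle)$ further loops at each $i$, all independent. Then $\mathrm{vc}(H_1)$ has the conditional law of $N_{\alpha,\mathrm{vc}}$, and $\mathrm{vc}(H_0)$ is the number of nodes with a loop.

Let $\mathcal F_t$ be the set of nodes that lie in no minimum cover of $H_t$, and let $\zeta_t=\sum_{i\in\mathcal F_t}w_i$. Adding an edge $ij$, possibly a loop, raises $\mathrm{vc}$ by one if $i,j\in\mathcal F_t$ and leaves it unchanged otherwise. The total Poisson rate is finite and these increments are bounded, so we may differentiate in the rates:
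$$\frac{d}{dt}\mathbb E\,\mathrm{vc}(H_t)=\mathbb E\big[|\zeta_t|^2-2\langle\zeta_t,z\rangle\big]=\mathbb E|\zeta_t-z|^2-|z|^2\ge-|z|^2 .$$
Hence $\mathbb E[N_{\alpha,\mathrm{vc}}\mid (w_i)]\ge\sum_i(1-e^{-2\langle w_i,z\rangle})-|z|^2$. Campbell's formula gives the lower bound.

**Upper bound.** Let $p$ be continuous and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[1.01,\infty)$. Put $P(t)=\int_0^tp$. Let $z$ maximise $\alpha\int P(2\langle w,z\rangle)\rho(dw)-|z|^2$ over $\mathbb R_+^K$, and write $p_w=p(2\langle w,z\rangle)$.

The first-order conditions give $z=\alpha\int wp_w\,\rho(dw)$. This includes coordinates with $z_k=0$, where the right derivative forces $\int w_kp_w\,\rho(dw)=0$. Since $w_kz_k\le1$ wherever $p_w>0$, we also have $\alpha\int|w|^2p_w\,\rho(dw)\le K$.

Select each node independently with probability $1-p_{w_i}$, then add one endpoint of each uncovered edge. Given the weights and the selection, the mean number of uncovered edges is at most the squared norm of the total unselected weight. Therefore
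$$\mathbb EN_{\alpha,\mathrm{vc}}\le\alpha\!\int(1-p_w)\,d\rho+|z|^2+K=\alpha\!\int\big(1-p_w+2\langle w,z\rangle p_w\big)\,d\rho-|z|^2+K .$$
Now $1-p(t)+tp(t)\le1.01\min(1,t)\le2(1-e^{-t/\sqrt2})$, by concavity and because $2(1-e^{-1/\sqrt2})>1.01$. The right side of the display is thus at most $2\{\alpha\psi(2\tilde z)-|\tilde z|^2\}+K$, with $\tilde z=z/\sqrt2$. ∎

**The corollary.** Put $\bar w=\int w\,d\rho$. The Mecke formula and Jensen's inequality give
$$\mathbb EN_\alpha\le\alpha\int\big(1-e^{-2\alpha\langle w,\bar w\rangle-|w|^2}\big)\,d\rho\le\alpha\psi(2\alpha\bar w)+C\alpha .$$
So $\psi(2t\bar w)\ge ct^\sigma$ for large $t$. Taking $z=\varepsilon\alpha^{1/(2-\sigma)}\bar w$ gives $\Phi_\alpha\ge(c\varepsilon^\sigma-\varepsilon^2|\bar w|^2)\alpha^{2/(2-\sigma)}$ for large $\alpha$. The coefficient is positive for small $\varepsilon$. ∎

### A.2. Proof of Proposition 5.1

**Step 1: counting identities.** For a window $(x,y)$, let $n_i$ be the number of labels of node $i$ in the intervals $(0,x_k]$, summed over colours. Let $f_{ik}$ be its number of colour-$k$ labels in $(x_k,y_k)$, and $f_i=\sum_kf_{ik}$. During the process:

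- an inside node has $n_i\ge1$;
- an outside node has $n_i+f_i\le1$;
- an undecided node has $n_i=0$ and $f_i\ge2$.

Define
$$X_k=\sum_if_{ik}\mathbf 1_{n_i=0,\,f_i=1},\qquad Y_k=\sum_if_{ik}\mathbf 1_{n_i=0},\qquad M=\sum_i\mathbf 1_{n_i\ge1}.$$
Among the sources of past low steps of colour $k$, let $Q_k$ count those with label in $(x_k,y_k)$, and let $S_k$ count those with label at most $x_k$.

Every label in the window belongs to a free half-edge or to a source. The three cases above therefore give, at all times,
$$Q_k\le X_k,\qquad Y_k\le R_k+Q_k. \tag{A.1}$$
At the end only undecided nodes own free half-edges. Both inequalities are then equalities, and
$$\sum_kR_k=\sum_if_i\mathbf 1_{n_i=0,\,f_i\ge2},\qquad \nu=M-\sum_kS_k. \tag{A.2}$$
For the last identity, a node with $n_i\ge1$ is of exactly one of three kinds: inside, outside and the target of a low step, or outside and the owner of a source counted by some $S_k$. The first two kinds are the deleted nodes.

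**Step 2: the counts $X_k$, $Y_k$ and $M$.** The ratio $W_k/\alpha$ converges in probability to a positive constant. Hence whp $m_k\sim W_k^2$ and $T_k\sim W_k=\Theta(\alpha)$.

Whp no two points of the set formed by $0$ and the colour-$k$ labels in $[0,\alpha^2]$ are within $2\alpha^{-5}$ of each other. For any window visited by the process, we may then round $x$ up and $y$ down to multiples of $\alpha^{-5}$ without changing any $n_i$ or $f_{ik}$. There are polynomially many such *grid windows* in $[0,\alpha^2]^K$.

For a fixed window, the three counts are sums over a marked Poisson process, with means
$$\mathbb EX_k=2\ell_kg_k(y),\qquad\mathbb EY_k=2\ell_kg_k(x),\qquad\mathbb EM=\alpha\psi(2x).$$
Rounding changes these means by $o(1)$, since $\rho$ has finite first and second moments.

The variables $X_k$ and $M$ are Poisson. In $Y_k$, discard the terms larger than $\kappa=(1+\ell_k)\log^4\alpha$. Their expected sum is smaller than any power of $\alpha^{-1}$. To see this, use $\rho(w_k>t)\le Ce^{-c\sqrt t}$, valid for $t\ge1$, when $w_k>\log^3\alpha$, and a Poisson tail bound otherwise.

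By Bernstein's inequality, a Poisson sum with mean $\lambda$ and terms in $[0,\kappa]$ is within $\lambda/\log\alpha+C\kappa\log^2\alpha$ of $\lambda$. The failure probability is below any prescribed power of $\alpha^{-1}$ if $C$ is large. A union bound gives, whp and at all times,
$$\begin{aligned}X_k&=(2+o(1))\ell_kg_k(y)+O(\log^2\alpha),\\ Y_k&=(2+o(1))\ell_kg_k(x)+O((1+\ell_k)L),\\ M&=(1+o(1))\alpha\psi(2x)+O(\log^2\alpha).\end{aligned}\tag{A.3}$$

**Step 3: the counts $R_k$, $Q_k$ and $S_k$.** Fix a colour and drop it from the notation. In this step a subscript $j$ refers to the state after the $j$th step of that colour. Thus $R_j=2m-2j$ and $\ell_j=\ell_{j-1}B_j$, where $B_j$ has law $\mathrm{Beta}(R_{j-1}-1,1)$ given the past. If the process stops early, extend $(B_j)$ independently up to $j=m$.

Let $\Gamma_n$ be a $\mathrm{Gamma}(1/2,1)$ variable plus the first $n$ terms of an independent sequence of standard exponentials. The ratios $\Gamma_n/\Gamma_{n+1}$ are independent with laws $\mathrm{Beta}(n+\frac12,1)$, and $B_j^2\sim\mathrm{Beta}(m-j+\frac12,1)$. So $(\ell_j^2/T^2)_j$ has the law of $(\Gamma_{m-j}/\Gamma_m)_j$.

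Whp $|\Gamma_n-n|\le C(\sqrt{n\log\alpha}+\log\alpha)$ for all $n\le m$, and $T^2\sim m$. This proves (5.2), at all times.

Let $I_j$ indicate that step $j$ occurs and is low, and put $\xi_J=\sum_{j\le J}I_j/\ell_{j-1}$. At a low step, $x$ increases by $\ell_{j-1}(1-B_j)$. Given the past, this increment has mean $d_j=\ell_{j-1}/R_{j-1}$ and $p$th moment at most $p!\,d_j^p$. For an integer $q\in[1,\alpha^2]$ and $|t|\le q/2$, the process
$$\exp\sum_{j\le J}I_j\mathbf 1_{d_j\le1/q}\big\{t(x_j-x_{j-1}-d_j)-2t^2d_j^2\big\}$$
is therefore a supermartingale. Apply the maximal inequality with $t=\pm q/\log\alpha$, and take a union bound over $q$.

If $\ell_J\ge L$, then (5.2) gives $d_j=(1+o(1))/(2\ell_{j-1})$ for all $j\le J$. Choosing $q=\lfloor\ell_J\rfloor$, we obtain whp
$$x_J=(\tfrac12+o(1))\xi_J+O(\log^2\alpha/\ell_J)\qquad\text{whenever }\ell_J\ge L. \tag{A.4}$$

Given the whole history, $Q_J$ is a sum of independent indicators with mean $\ell_J\xi_J$. Chernoff's bound and (A.4) give whp
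$$Q_J=(2+o(1))x_J\ell_J+O(\log^2\alpha)\qquad\text{whenever }\ell_J\ge L. \tag{A.5}$$

Let $J^*$ be the last index reached with $\ell_{J^*}\ge L$. If a further step of this colour occurs, then (5.2) gives $R_{J^*}=O(L^2)$ and $\ell_{J^*}\le2L$, because $R$ falls by only two in a step. In all cases the final value $x$ satisfies $\xi_{J^*}=(2+o(1))x+O(L)$.

Given the history, the final $S$ is a sum of independent indicators with mean
$$\sum_jI_j\frac{x-x_{j-1}}{\ell_{j-1}}=\sum_{j\le J^*}(x-x_{j-1})(\xi_j-\xi_{j-1})+O(L^2).$$
The increments of $\xi$ in the last sum are at most $1/L$. By (A.4) that sum equals $x\xi_{J^*}-(\frac14+o(1))\xi_{J^*}^2+O(\xi_{J^*})$. Hence whp $S=(1+o(1))x^2+O(Lx+L^2)$. With (A.2) and (A.3), this proves (5.3).

**Step 4: the fixed point relations.** Insert (5.2), (A.3) and (A.5) into (A.1), and divide by $2\ell_k$. Whenever $\ell_k\ge L$,
$$x_k\le(1+o(1))g_k(y)+O(L/\ell_k),\qquad g_k(x)\le(1+o(1))y_k+O(L). \tag{A.6}$$
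If $\ell_k\ge L$ at the end, equality in (A.1) gives the reverse inequalities too.

Otherwise, apply (A.6) at the last time when $\ell_k\ge L$. After that time $x_k$ and $y_k$ move by at most $2L$, while $g_k(y)$ can only increase and $g_k(x)$ can only decrease. At the end we therefore have
$$x_k\le(1+o(1))g_k(y)+O(L),\qquad g_k(y)\le g_k(x)\le(1+o(1))y_k+O(L),\qquad y_k\le x_k+L .$$
These inequalities imply (5.1). ∎

### A.3. Proof of Theorem 3.2 and Corollary 3.2.1

From now on $(x,y)$ is the final window, and we work on the event of Proposition 5.1. Put
$$r=\alpha^{1/(2-\sigma)},\qquad u=rv,\qquad h_k(z')=\mathbb E\big[\beta_k(2\langle\beta,z'\rangle)^{\sigma-1}\big]\quad(k\ge2).$$
The $k$th partial derivative of (3.1) is positive where $v_k=0$. So all coordinates of $v$ are positive and $v=h(v)$. The map $h$ is non-increasing and homogeneous of degree $\sigma-1$, whence $u=\alpha h(u)$.

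The planted core has finite intensity, so, uniformly in $z\ge0$,
$$\psi(2z)=\sigma^{-1}\mathbb E\big[(\tau+1+2\langle\beta,z'\rangle)^\sigma\big]+O(1)=\sigma^{-1}\mathbb E\big[(2\langle\beta,z'\rangle)^\sigma\big]+O(1). \tag{A.7}$$
It follows that $\Phi_\alpha=c_{\mathrm{vc}}r^2+O(\alpha)\sim c_{\mathrm{vc}}r^2$.

**The colours $k\ge2$.** We claim that $g_k(z)\sim\alpha h_k(z')$ as $z_k\to\infty$, uniformly in the other coordinates of $z\geq 0$. The ratio of the two sides lies between $\mathbb Ee^{-(1+\tau)V}$ and $1$, where $V$ has density proportional to
$$w^{-\sigma}\,\mathbb E\big[\beta_ke^{-2w\langle\beta,z'\rangle}\big]=\frac{a_kw^{-\sigma}}{b_k+2wz_k}\prod_{l\ge2}(1+2wz_l/b_l)^{-a_l}.$$
The product is non-increasing in $w$, so dropping it makes $V$ stochastically larger. The resulting variable is a fixed random variable divided by $z_k$. This proves the claim.

All coordinates of $y$ are $O(\alpha)$, so the claim and (5.1) give $x_k\ge c\alpha^\sigma$ for $k\ge2$. The additive errors in (5.1) are thus negligible, and
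$$x'=(1+o(1))\,\alpha h(y'),\qquad y'=(1+o(1))\,\alpha h(x').$$
Let $\kappa\ge1$ be minimal with $u/\kappa\le x'\le y'\le\kappa u$. Both $\alpha h(x')$ and $\alpha h(y')$ lie between $\kappa^{\sigma-1}u$ and $\kappa^{1-\sigma}u$. Hence $\kappa\le(1+o(1))\kappa^{1-\sigma}$, and
$$x'=(1+o(1))u,\qquad y'=(1+o(1))u. \tag{A.8}$$

**The core colour.** Since $1-e^{-w}\le w$,
$$g_1(z)\le C\alpha z_1^{\sigma-2}=C(r/z_1)^{2-\sigma}. \tag{A.9}$$
With (5.1) and $y_1\ge x_1$, this gives $x_1=O(\alpha^{1/(3-\sigma)})=o(r)$.

**Conclusion.** By (5.3), (A.7) and (A.8), we have $\nu=(c_{\mathrm{vc}}+o(1))r^2$. A node of $\mathcal U$ is in the planted core or owns a free half-edge of a colour $k\ge2$. So by (5.2) and (A.8), whp
$$|\mathcal U|\le O(\alpha)+\sum_{k\ge2}R_k=o(r^2).$$
Now (2.1) gives the convergence in probability. The kernel is contained in $\mathcal U$, which gives the statement on leaf removal.

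For the expectation, bound $N_{\alpha,\mathrm{vc}}$ by the number of nodes with $|w_i|>1/r$ plus the number of multigraph edges among the other nodes. The first term is Poisson with mean $O(r^2)$. The second is conditionally Poisson with mean $|W^\circ|^2$, where $W^\circ$ is the total weight of those other nodes. The first four cumulants of each coordinate of $W^\circ$ are $O(r)$. So $N_{\alpha,\mathrm{vc}}/r^2$ is bounded in $L^2$, and its mean converges to $c_{\mathrm{vc}}$. ∎

**The corollary.** By [16, Appendix A], almost surely $G_\alpha$ has $\Theta(\alpha^2)$ edges, and its planted core has $\Theta(\alpha)$ nodes and spans $\Theta(\alpha^2)$ edges. By Theorem 3.2, whp every cover satisfies $|S|^{2-\sigma}\ge c\alpha^2$. The union of a minimum cover and the planted core satisfies $|S|^{2-\sigma}\le C\alpha^2$. ∎

### A.4. Proof of Theorem 3.3

#### Preliminary bounds

For a set $\mathcal D$ of weights, define the matrix
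$$J_{\mathcal D}(z)=2\alpha\int_{\mathcal D}ww^{\top}e^{-2\langle w,z\rangle}\rho(dw).$$
For $z\ge0$, let $\mathcal V(\mathcal D,z)$ be the set of nodes with weight in $\mathcal D$ and with no colour-$k$ label in $(0,z_k]$ for any $k$.

**Lemma A.1.** *Let $\mathcal D$ and $z\ge0$ be deterministic, possibly depending on $\alpha$, and fix $t\in(0,\frac12]$. The following hold whp.*

*(a) The nodes of $\mathcal U$ with weight in $\mathcal D$ own at most $2e^{2t}\ell^\top J_{\mathcal D}(x-\ell)\ell+Ct^{-1}\log\alpha$ free half-edges.*

*(b) If $x\ge z$, the nodes of $\mathcal V(\mathcal D,z)$ own at most $4\ell_k\omega_k+C\log\alpha$ free half-edges of colour $k$, where $\omega_k=\sum_{i\in\mathcal V(\mathcal D,z)}w_{ik}$.*

*Proof.* (a) For a fixed grid window, put $Z=\sum_{i:w_i\in\mathcal D}f_i\mathbf 1_{n_i=0,f_i\ge2}$. If $f\sim\mathrm{Poisson}(\lambda)$, then
$$\mathbb E[(e^{tf}-1)\mathbf 1_{f\ge2}]\le t\,\mathbb E[f(f-1)e^{tf}]\le te^{2t}\lambda^2e^{\lambda}.$$
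With $\lambda=2\langle w,\ell\rangle$, Campbell's formula gives $\log\mathbb Ee^{tZ}\le2te^{2t}\ell^\top J_{\mathcal D}(x-\ell)\ell$. Apply Markov's inequality and a union bound over grid windows. Undoing the rounding only increases the bound.

(b) Given the weights and the set $\mathcal V(\mathcal D,z)$, its colour-$k$ labels above $z_k$ form a Poisson process of rate $2\omega_k$. Use $\mathbb P(\mathrm{Poisson}(\lambda)>2\lambda+q)\le e^{-q}$ and the same union bound. ∎

Let $\mathcal P=\{w:w_1=0\}$ and $\mathcal C=\{w:w_1>0\}$. Suppose that $z'=(1+o(1))u$, as is the case for $z=x-\ell$ by (A.8). The first row and column of $J_{\mathcal P}(z)$ vanish. Its other entries are at most $1+o(1)$ times those of
$$\bar J=2(1-\sigma)\,\mathbb E\big[\beta\beta^\top(2\langle\beta,v\rangle)^{\sigma-2}\big].$$
This matrix is symmetric and nonnegative, and $\bar Jv=(1-\sigma)h(v)=(1-\sigma)v$. Since $v$ is positive, the Perron–Frobenius theorem gives
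$$\|J_{\mathcal P}(z)\|\le1-\sigma+o(1). \tag{A.10}$$

Next let $\mathcal C'\subseteq\mathcal C$ be a set on which $e^{-2w_1z_1}\le2$. For $k\ge2$, substituting $w_0=t/r$ gives
$$J_{\mathcal C'}(z)_{kk}\le C\int_0^\infty t^{1-\sigma}(1+t)^{-2-A}(1-e^{-t/r})\,dt\to0 .$$
If $J_{\mathcal C'}(z)_{11}$ is bounded, the off-diagonal entries of $J_{\mathcal C'}(z)$ tend to zero by the Cauchy–Schwarz inequality. In that case
$$\|J_{\mathcal P\cup\mathcal C'}(z)\|\le\max\{1-\sigma,\ J_{\mathcal C'}(z)_{11}\}+o(1). \tag{A.11}$$

Finally, the core weights $w_{i1}$ of the nodes in $\mathcal V(\mathcal C,z)$ form a Poisson process with mean measure $e^{-2wz_1}\pi_{z'}(dw)$, where
$$\pi_{z'}(dw)=\alpha(1-e^{-w})\prod_{k\ge2}(1+2wz_k/b_k)^{-a_k}\rho_0(dw).$$
Define
$$\Lambda=\alpha\prod_{k\ge2}\Big(\frac{b_k}{2u_k}\Big)^{a_k}=\Theta(r^{2-s}),\qquad\mu(dw)=\frac{(1-e^{-w})w^{-1-s}e^{-\tau w}}{\Gamma(1-\sigma)}\,dw .$$
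For $z'=(1+o(1))u$,
$$\pi_{z'}(dw)=(1+o(1))\,\Lambda\,\chi(w)\,\mu(dw),\qquad\chi(w)=\prod_{k\ge2}\Big(\frac{2wz_k}{b_k+2wz_k}\Big)^{a_k}. \tag{A.12}$$
Here $0\le\chi\le1$, and $\chi(w)\to1$ when $rw\to\infty$. Note also that $g_1(z)=\int we^{-2wz_1}\pi_{z'}(dw)$ and $J_{\mathcal C}(z)_{11}=2\int w^2e^{-2wz_1}\pi_{z'}(dw)$.

#### Part (i)

It is enough to show that whp
$$\sum_kR_k\le2(1-c)|\ell|^2+C\big(|\ell|\sqrt{\log\alpha}+\log\alpha\big). \tag{A.13}$$
Comparison with (5.2) then gives $|\ell|^2=O(\log\alpha)$, and so $N_{\alpha,\ker}\le|\mathcal U|\le\sum_kR_k=O(\log\alpha)$.

*The case $1<s<2$.* Suppose that $z'=(1+o(1))u$, $z_1\to\infty$ and $z_1=o(r)$. By (A.12) and dominated convergence,
$$g_1(z)\sim\frac{\Gamma(2-s)}{\Gamma(1-\sigma)}\Lambda(2z_1)^{s-2},\qquad J_{\mathcal C}(z)_{11}\sim(2-s)\frac{g_1(z)}{z_1}. \tag{A.14}$$
Since $\int w\,\mu(dw)<\infty$, we have $g_1(x)=O(\Lambda)$. So (5.1) gives $y_1=O(\Lambda)=o(r)$. Monotonicity of $g_1$, (A.14) and (5.1) then give $x_1\ge c\Lambda^{s-1}$, a positive power of $\alpha$.

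Thus (A.14) applies at both $x$ and $y$, and the additive errors in (5.1) are negligible. Dividing the two relations in (5.1) yields $y_1/x_1\sim(y_1/x_1)^{2-s}$. Hence $x_1\sim y_1\sim g_1(x)$.

It follows that $x-\ell=(1+o(1))x$ and $J_{\mathcal C}(x-\ell)_{11}\to2-s<1$. Apply Lemma A.1(a) with $\mathcal D=\mathcal P\cup\mathcal C$ and a small fixed $t$. Together with (A.11), it gives (A.13).

*The case $s\ge2$.* Now $A\ge2-\sigma$. For $z'\ge u/4$ this gives
$$\pi_{z'}(dw)\le C\min(\alpha w^{-\sigma},w^{-2})\,e^{-\tau w}\,dw. \tag{A.15}$$
Hence $g_1(x)=O(\log\alpha)$, and $y_1=O(L)$ by (5.1).

Put $\delta=L^{-2}$ and $\mathcal C'=\{0<w_1\le\delta\}$. For $z=x-\ell$ we have $e^{-2w_1z_1}\le2$ on $\mathcal C'$, and (A.15) gives $J_{\mathcal C'}(z)_{11}\le C\delta$. By (A.11) and Lemma A.1(a), the nodes with $w_{i1}\le\delta$ own at most $2(1-c)|\ell|^2+C\log\alpha$ free half-edges.

The other nodes of $\mathcal U$ lie in $\mathcal V(\{w_1>\delta\},(0,u/2))$. For this set, (A.15) gives $\mathbb E\omega_1=O(\log\log\alpha)$. For $k\ge2$ we use
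$$w_ke^{-2\langle w,z\rangle}\le z_k^{-1}e^{-\langle w,z\rangle}\qquad(z\ge0,\ z_k>0), \tag{A.16}$$
which gives $\mathbb E\omega_k=O(1/(r\delta))=o(1)$. So whp every $\omega_k$ is at most $\sqrt{\log\alpha}$, and Lemma A.1(b) completes the proof of (A.13). ∎

#### Part (ii)

Here $\Lambda/r$ and $r^2/\Lambda$ both grow as positive powers of $\alpha$. The measure $\mu$ is finite, with total mass
$$\bar\mu=\frac{\Gamma(1-s)\big((\tau+1)^s-\tau^s\big)}{s\,\Gamma(1-\sigma)}.$$
We must show that $N_{\alpha,\ker}\sim\Lambda\bar\mu$ in probability. Put $\delta=(r\Lambda)^{-1/2}$ and call a node *strong* if $w_{i1}>\delta$.

**Step 1: a set that blocks leaf removal.** Define two disjoint sets of nodes,
$$\mathcal T=\{i:\ w_{i1}\le\delta,\ w_{ik}\le L/r\text{ for all }k\ge2\},$$
$$\mathcal B=\{i:\ 1\le w_{i1}\le2,\ w_{ik}\le1/(rL)\text{ for all }k\ge2\}.$$
The expected total weight of $\mathcal T$ is $O(\alpha\delta^{2-\sigma})=o(1)$ in the first coordinate and $O(rL^{1-\sigma})$ in the others. A node of $\mathcal B$ therefore has $o(1)$ neighbours in $\mathcal T$ on average.

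The size of $\mathcal B$ is Poisson with mean $\Theta(\Lambda L^{-A})$. So whp the set $\mathcal B^*$ of nodes of $\mathcal B$ with no neighbour in $\mathcal T$ has size at least $c\Lambda L^{-A}$.

Given the weights, the edges between strong nodes are independent of $\mathcal B^*$. Whp there are $O(\alpha)$ strong nodes, and each is joined to each other node of $\mathcal B^*$ with probability at least $\delta$. Since $\delta|\mathcal B^*|\ge\alpha^c$, whp:

- every strong node has at least two neighbours in $\mathcal B^*$ other than itself;
- $\mathcal B^*$ spans at least $c|\mathcal B^*|^2$ edges of colour 1.

Also, whp every node with $w_{ik}>L/r$ for some $k\ge2$ has two colour-$k$ labels below $u_k/2$. Indeed, the expected number of exceptions is at most $C\alpha re^{-cL}$. By (A.8), all such nodes are declared inside.

Now perform the deletions of Algorithm 1, and then continue leaf removal on $G_\alpha$ to the end. Every leaf used is outside or in $\mathcal U$, so it is strong or lies in $\mathcal T$. While $\mathcal B^*$ is intact, no strong node is a leaf. The leaf used then lies in $\mathcal T$, and its neighbour is not in $\mathcal B^*$.

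By induction, no node of $\mathcal B^*$ is ever deleted. Consequently no strong node is ever a leaf, isolated or declared outside. In particular $\mathcal B^*\subseteq\mathcal U$.

**Step 2: planted core nodes in $\mathcal U$.** Step 1 gives $R_1\ge c|\mathcal B^*|^2$, so $y_1\ge\ell_1\ge c\Lambda L^{-A}$ by (5.2). The refined form of (5.1) and (A.9) then give
$$x_1\le C(r/y_1)^{2-\sigma}+O(L/\ell_1)=o(1).$$
Hence there is a deterministic $\eta\to0$ such that whp
$$z^-:=(0,(1-\eta)u)\le x\le z^+:=(\eta,(1+\eta)u).$$

Write $\mathcal V^\pm=\mathcal V(\mathcal C,z^\pm)$. Every planted core node of $\mathcal U$ lies in $\mathcal V^-$. A strong node of $\mathcal V^+$ has $n_i=0$, so it is not inside. It is not outside either, so it lies in $\mathcal U$.

By (A.12) and dominated convergence, whp both $\mathcal V^+$ and $\mathcal V^-$ have $(1+o(1))\Lambda\bar\mu$ nodes, of which $o(\Lambda)$ are not strong. Thus $\mathcal U$ contains $(1+o(1))\Lambda\bar\mu$ strong nodes and $o(\Lambda)$ other planted core nodes.

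**Step 3: the other nodes in $\mathcal U$.** For $\mathcal V^-$ and $k\ge2$, (A.16) gives $\mathbb E\omega_k=O(\Lambda/r)$. So $\omega_k\le L\Lambda/r$ whp. Apply Lemma A.1(a) to $\mathcal P$, using (A.10), and Lemma A.1(b) to $\mathcal V^-$:
$$\sum_{k\ge2}R_k\le2(1-c)|\ell'|^2+C|\ell'|L\Lambda/r+C\log\alpha .$$
Comparison with (5.2) gives $|\ell'|=O(L\Lambda/r)$. Hence $\sum_{k\ge2}R_k=O(L^2\Lambda^2/r^2)=o(\Lambda)$. This bounds the number of nodes of $\mathcal U$ that are not in the planted core.

**Step 4: the kernel.** By Steps 2 and 3, only $o(\Lambda)$ nodes of $\mathcal U$ are not strong. Each deletion made after Algorithm 1 uses one of them as a leaf and leaves it isolated. So there are $o(\Lambda)$ further deletions. Every strong node of $\mathcal U$ that is not deleted belongs to the kernel, by Step 1.

Therefore $N_{\alpha,\ker}=(1+o(1))\Lambda\bar\mu$ whp, and all but $o(\Lambda)$ kernel nodes lie in the planted core. Since $\Lambda=\alpha^{(2-s)/(2-\sigma)}\prod_k(b_k/(2v_k))^{a_k}$, this is the stated limit.

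It remains to count edges. By (A.12), whp $\mathcal V^+$ contains $\Omega(\Lambda)$ nodes with $w_{i1}\ge1$, so the kernel contains at least $n=\lceil c\Lambda\rceil$ of them. Whp there are $O(\alpha)$ such nodes in all. Given the weights, each pair of them is joined independently with probability at least $1-e^{-2}$. The probability that some $n$ of them span fewer than $n^2/4$ edges is at most $(C\alpha)^ne^{-cn^2}=o(1)$. So whp the kernel has at least $cN_{\alpha,\ker}^2$ edges. ∎
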